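# Explicit functions with nearly maximal variation with respect to perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract** The variation of a function with respect to perceptrons is the least sum of absolute values of output weights in a shallow perceptron network computing it. Kůrková proved that Hadamard matrices give functions with variation at least of order $m^{1/4}/\log m$ on square domains of size $m$. Here the exponent is raised to its largest possible value on Boolean and digitized cubes. On $\{0,1\}^d$, a function computed by two hidden layers of at most $d$ units each is shown to have variation at least $2^{d/2}/(8d\log_2 2d)$, while every binary-valued function has variation $O(d^{1/4}2^{d/2})$. On $\{0,\dots,n-1\}^d$ with fixed $d\ge2$, a function given by a closed formula is shown to attain the maximal order $n^{(d+1)/2}$, with no logarithmic loss.

**Keywords** Shallow and deep networks · Variational norms · Hadamard matrices · Rudin–Shapiro function · Discrepancy of half-spaces

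## 1 Introduction

One hidden layer of perceptrons suffices to compute any function on a finite set, but the network may need very many units or very large output weights. Both costs are reflected in the least $l_1$-norm of the output weights, called the variation with respect to perceptrons [4, 15]. Kůrková and Sanguineti [14] proved that most binary-valued functions on $m$ points of $\mathbb R^d$ have variation at least of order $\sqrt{m/(d\log m)}$. Their argument does not exhibit such a function.

Bounds for concrete functions have been much weaker. Hajnal et al. [10] and Nisan [20] proved exponential lower bounds for majority votes of perceptrons computing the inner product modulo 2. The variation of this function was estimated in [15]. Kůrková [13, Theorem 5] proved that every $N\times N$ Hadamard matrix, viewed as a function on a product of two $N$-point sets, has variation at least $\sqrt N/\lceil\log_2N\rceil$. This is about the fourth root of the size of the domain. All these arguments split the input into two parts, and we know of no earlier explicit function on the Boolean cube with a larger exponent.

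In fixed dimension, more is known about existence. Matoušek's theorem on the discrepancy of half-spaces [18] yields functions with variation of order at least $m^{1/2+1/(2d)}$. They can be found by algorithms which process the whole domain [16], but these supply no formula. On continuous domains, sharp lower bounds have been derived from metric entropy [22] and from random target functions [17].

In this paper, we give formulas for functions whose variations have the largest possible exponent. Each value can be computed in time polynomial in the number of bits of the argument. The table compares orders of magnitude, with $[n]=\{0,\dots,n-1\}$ and with $d$ even in the bounds from [13].

| Domain | Lower bound in [13] | Explicit lower bound proved here | Upper bound for all $\pm1$-valued functions |
|---|---|---|---|
| $\{0,1\}^d$ | $2^{d/4}/d$ | $2^{d/2}/(d\log d)$ | $d^{1/4}2^{d/2}$ |
| $[n]^d$, $n$ a power of 2 | $n^{d/4}/(d\log n)$ | $n^{(d+1)/2}/(d\log dn)$ | $d^{1/4}n^{(d+1)/2}$ |
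| $[n]^d$, $d\ge2$ fixed | $n^{d/4}/\log n$ | $n^{(d+1)/2}$ | $n^{(d+1)/2}$ |

Our first construction replaces a single Hadamard matrix by a chain of them. Such chains and the bound on their Fourier transforms are due to Bohnenblust and Hille [5]. The binary case is the Golay–Rudin–Shapiro sequence [2, 8, 21]. We combine this bound with the Fourier expansion of a threshold function, which was used for pseudorandom generators by Gopalan, Kane and Meka [9] and recently for learning in [23]. An alternating sign in one coordinate then raises the exponent from $d/2$ to $(d+1)/2$. In fixed dimension, we remove the logarithm by means of a quadratic phase and the Carleson–Hunt theorem.

Section 2 fixes notation. Section 3 recalls the dual description of variation and shows that the exponent in [13] cannot be raised under the hypotheses used there. Section 4 studies perceptrons on digitized cubes and gives the upper bound. Section 5 contains the main results, Section 6 compares one and two hidden layers, and Section 7 is a discussion. The ideas are explained in these sections and the proofs are collected in the Appendix.

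## 2 Preliminaries

Let $\operatorname{sgn}(t)=1$ for $t\ge0$ and $\operatorname{sgn}(t)=-1$ for $t<0$. For a finite set $X\subset\mathbb R^d$, the dictionary of *signum perceptrons* is
$$P_d(X)=\{x\mapsto\operatorname{sgn}(v\cdot x+b)\mid v\in\mathbb R^d,\ b\in\mathbb R\}.$$
It is a finite set of functions on $X$ and contains the constants $\pm1$. We write $\mathcal F(X)$ for the real-valued functions on $X$ and $\mathcal B(X)$ for those with values in $\{-1,1\}$. We put $\langle f,g\rangle=\sum_{x\in X}f(x)g(x)$ and $\|f\|=\langle f,f\rangle^{1/2}$.

The Euclidean length of $x\in\mathbb R^d$ is $|x|$, and $e(t)=\exp(2\pi\mathrm it)$. The *Fourier transform* of $u\in\mathcal F(X)$ and its supremum norm are
$$\hat u(\xi)=\sum_{x\in X}u(x)e(\xi\cdot x),\qquad \|\hat u\|_\infty=\sup_{\xi\in\mathbb R^d}|\hat u(\xi)|.$$
The set $[n]^d$ is called a *digitized cube*. Throughout, $n,d\ge2$ and
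$$L(n,d)=d\log_2(dn).$$

## 3 Variational norms and discrepancy

The *variation of $f$ with respect to perceptrons* is
$$\|f\|_{P_d(X)}=\min\Big\{\sum_i|w_i|\ \Big|\ f=\sum_iw_ig_i,\ g_i\in P_d(X)\Big\}.$$
We abbreviate it to $\|f\|_P$. Perceptrons span $\mathcal F(X)$, so this is a norm, and $\|f\|_P\ge\max|f|$. Its dual norm is the *discrepancy*
$$\operatorname{disc}(u)=\max_{g\in P_d(X)}|\langle u,g\rangle|.$$
Finite-dimensional duality gives the following standard statement. The case $u=f$ of the inequality is the tool used in [13, 15].

**Proposition 1** *For all $f,u\in\mathcal F(X)$, we have $|\langle f,u\rangle|\le\|f\|_P\operatorname{disc}(u)$. Moreover, $\|f\|_P=\max\{\langle f,u\rangle\mid\operatorname{disc}(u)\le1\}$.*

Upper bounds can be obtained by telescoping. Every real function $F$ on a set $\{t_0<\dots<t_l\}$ satisfies on this set
$$F(t)=\frac{F(t_0)+F(t_l)}2+\sum_{j=1}^l\frac{F(t_j)-F(t_{j-1})}2\operatorname{sgn}(t-t_j).\tag{1}$$

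The next proposition shows that a larger exponent than the one in [13] requires attention to both the matrix and the domain.

**Proposition 2**

*(i) The Sylvester–Hadamard function $h_k(a,b)=(-1)^{a\cdot b}$ on $\{0,1\}^k\times\{0,1\}^k$ satisfies $\|h_k\|_P\le(2k+1)2^{k/2}$.*

*(ii) If $E$ is the standard basis of $\mathbb R^N$, then $\|f\|_P\le3\sqrt{3N}$ for every $f\in\mathcal B(E\times E)$.*

Thus the bound $\|h_k\|_P\ge2^{k/2}/k$ of [13, Corollary 3] is nearly exact. The larger figure $2^k/k$, printed in the introduction and Corollary 4 of [13], does not follow from Theorem 5 there. By (i), it is not a lower bound on $\|h_k\|_P$ for large $k$.

## 4 Signum perceptrons on digitized cubes

We first bound the variation of an arbitrary function.

**Theorem 1** *There is an absolute constant $C$ such that every $f\in\mathcal F([n]^d)$ satisfies*
$$\|f\|_P\le Cd^{1/4}n^{1/2}\|f\|.$$
*In particular, $\|f\|_P\le Cd^{1/4}n^{(d+1)/2}$ for every $f\in\mathcal B([n]^d)$.*

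For fixed $d$, this is a dual counterpart of Alexander's lower bound on discrepancy [1]. On the Boolean cube, it improves the bound $O(d2^{d/2})$ obtained by expanding $f$ in parities, as in [15]. The proof chooses random input weights which make the contributions of distinct lattice points orthogonal.

For lower bounds, we need the classical estimate of integer weights (see [19] for $n=2$).

**Lemma 1** *For every $g\in P_d([n]^d)$, there are $v\in\mathbb Z^d$ and $b\in\mathbb Z$ such that $\max_i|v_i|\le(dn)^{d+2}$ and*
$$1\le g(x)(v\cdot x+b)<\tfrac12(dn)^{d+2}\qquad\text{for all }x\in[n]^d.$$

The boundary of a half-space in $[n]^d$ is a staircase over $[n]^{d-1}$. Accordingly, we call a function on $[n]^{d-1}$ a *staircase wave* if it has the form
$$\chi(x)=e\Big(\eta\Big\lfloor\frac{z\cdot x+z_0}{Q}\Big\rfloor\Big),\tag{2}$$
where $z\in\mathbb Z^{d-1}$, $z_0\in\mathbb Z$, $\eta\in[-\frac12,\frac12]$, and $Q$ is an integer with $1\le Q\le(dn)^{d+2}$. For $u\in\mathcal F([n]^{d-1})$, let
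$$\Delta(u)=\sup_\chi\Big|\sum_xu(x)\chi(x)\Big|,$$
the supremum being over all staircase waves. Both discrepancy and $\Delta$ are controlled by the Fourier transform. Part (i) below is a version of the estimates used in [9, 23].

**Lemma 2**

*(i) If $X\subset[n]^d$ and $u\in\mathcal F(X)$, then $\operatorname{disc}(u)\le5L(n,d)\|\hat u\|_\infty$.*

*(ii) If $u\in\mathcal F([n]^{d-1})$, then $\Delta(u)\le7L(n,d)\|\hat u\|_\infty$.*

When a function alternates in sign along the last coordinate, its inner product with a perceptron cancels away from the staircase. This gains a factor of order $n$.

**Lemma 3** *Let $h,u\in\mathcal F([n]^{d-1})$, and define $f(x,y)=(-1)^yh(x)$ on $[n]^{d-1}\times[n]$. Then*
$$\|f\|_P\,\Delta(u)\ge\lfloor n/2\rfloor\,\langle h,u\rangle.$$

## 5 Lower bounds with optimal exponents

Let $M$ be a Hadamard matrix of order $q\ge2$, that is, a matrix with entries $\pm1$ and $MM^T=qI$. Consider a domain
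$$X=X_1\times\dots\times X_r\subset\mathbb R^d,\qquad X_s=\{x_{s,1},\dots,x_{s,q}\}\subset\mathbb R^{d_s},\qquad d=d_1+\dots+d_r,$$
in which each factor has $q$ points. The *Hadamard chain* $f_{M,r}\in\mathcal B(X)$ is
$$f_{M,r}(x_{1,i_1},\dots,x_{r,i_r})=M_{i_1,i_2}M_{i_2,i_3}\cdots M_{i_{r-1},i_r}.$$
The functions studied in [13] are the chains with $r=2$. The following estimate goes back to [5].

**Lemma 4** *For all functions $\zeta_s:X_s\to\mathbb C$ of modulus one,*
$$\Big|\sum_{(x_1,\dots,x_r)\in X}f_{M,r}(x_1,\dots,x_r)\,\zeta_1(x_1)\cdots\zeta_r(x_r)\Big|\le q^{(r+1)/2}.$$

This bound exceeds $\sqrt{\operatorname{card}X}$ only by the factor $\sqrt q$, however long the chain is. Since $e(\xi\cdot x)$ is a product of the above form, Lemma 2 gives our first main theorem.

**Theorem 2** *Let $r\ge2$, and let $f_{M,r}$ be a Hadamard chain on a domain $X\subset\mathbb R^d$ of size $m=q^r$.*

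*(i) If $X\subset[n]^d$, then*
$$\|f_{M,r}\|_{P_d(X)}\ge\frac{m}{\operatorname{disc}(f_{M,r})}\ge\frac{\sqrt{m/q}}{5d\log_2(dn)}.$$

*(ii) For arbitrary sets $X_1,\dots,X_r$ in any dimensions,*
$$\|f_{M,r}\|_{P_d(X)}\ge\frac{m^{\frac12-\frac3{2r}}}{5r\log_2(2rq)}.$$

Like the theorem of [13], part (ii) assumes nothing about the positions of the points in the factors. Its exponent exceeds $1/4$ for $r\ge7$ and tends to $1/2$.

For $M=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, the chain on $\{0,1\}^d$ is the *Rudin–Shapiro function*
$$\rho_d(x)=(-1)^{x_1x_2+x_2x_3+\dots+x_{d-1}x_d}.$$
We also set $\rho_1=1$. As $5\sqrt2<8$, Theorems 1 and 2 give the following.

**Corollary 1** *For every $d\ge2$,*
$$\frac{2^{d/2}}{8d\log_2(2d)}\le\|\rho_d\|_P\le\max_{f\in\mathcal B(\{0,1\}^d)}\|f\|_P\le\sqrt2\,Cd^{1/4}2^{d/2}.$$

For $d=2k$, put $a_i=x_{2i-1}$, $b_i=x_{2i}$ and $b_0=0$. Then $\rho_d(x)=(-1)^{\sum_ia_i(b_{i-1}+b_i)}$. So $\rho_{2k}$ is the Sylvester–Hadamard matrix with its columns permuted by the Gray code. By Proposition 2(i), this permutation squares the variation, up to factors polynomial in $k$.

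On cubes with longer sides, Lemma 3 leads beyond the square root of the size of the domain.

**Theorem 3** *Let $n=2^k$. For $x\in[n]^{d-1}$, let $\operatorname{bin}(x)$ be the concatenation of the $k$-digit binary expansions of its coordinates. Then the function $f(x,y)=(-1)^y\rho_{k(d-1)}(\operatorname{bin}(x))$ on $[n]^d$ satisfies*
$$\|f\|_P\ge\frac{n^{(d+1)/2}}{20\,d\log_2(dn)}.$$

Our second main theorem removes the factor $\log n$ and holds for every $n$, at the price of a constant depending exponentially on $d$.

**Theorem 4** *There is an absolute constant $c>0$ such that for all $n,d\ge2$, the function*
$$\gamma_{n,d}(x_1,\dots,x_d)=(-1)^{x_d}\operatorname{sgn}\cos\frac{\pi(x_1^2+\dots+x_{d-1}^2)}{n}$$
*on $[n]^d$ satisfies*
$$\|\gamma_{n,d}\|_P\ge c\,5^{-d}\,n^{(d+1)/2}.$$

In the proof, we write the argument of the quadratic phase as $a+b$. The mixed term produces a Fourier transform in $a$ at the frequency $b/n$. A staircase wave splits in the same way except for one carry, and the carry truncates this transform to a partial sum. The Carleson–Hunt theorem bounds all the partial sums at once. A related absence of logarithms for polynomial phases was found by Arkhipov and Oskolkov [3].

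**Corollary 2** *For fixed $d\ge2$, both $\|\gamma_{n,d}\|_P$ and $\max_{f\in\mathcal B([n]^d)}\|f\|_P$ are of exact order $n^{(d+1)/2}$.*

For example, on a square of $n\times n$ pixels, the rank-one pattern $(-1)^y\operatorname{sgn}\cos(\pi x^2/n)$ has variation of the maximal order $n^{3/2}$. The bound of [13] on this domain is $\sqrt n/\lceil\log_2n\rceil$.

## 6 Comparison of networks with one and two hidden layers

The function $\rho_d$ is a parity of conjunctions, so the two-hidden-layer construction of [13, Theorem 6] adapts to it. Since we have bounded its discrepancy, the lower bound for one hidden layer also extends to approximation and to other activation functions.

**Theorem 5** *Let $d\ge2$ and $\Lambda_d=2^{d/2}/(8d\log_2(2d))$.*

*(i) The function $\rho_d$ is computed by a network with two hidden layers of at most $d$ signum perceptrons each and with output weights in $\{-1,0,1\}$.*

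*(ii) Let $F(x)=\sum_iw_i\sigma_i(v_i\cdot x+b_i)$ on $\{0,1\}^d$, where each $\sigma_i:\mathbb R\to[-1,1]$ is nondecreasing. If $\|F-\rho_d\|\le\varepsilon\|\rho_d\|$, then $\sum_i|w_i|\ge(1-\varepsilon)\Lambda_d$. If $\rho_d(x)F(x)\ge1$ for all $x$, then $\sum_i|w_i|\ge\Lambda_d$.*

Part (ii) covers Heaviside, logistic and hyperbolic tangent units with unrestricted input weights. It also shows that a majority vote of an odd number of perceptrons needs at least $\Lambda_d$ of them to compute $\rho_d$. By Theorem 1, no binary-valued function on $\{0,1\}^d$ has a ratio between shallow and deep output-weight norms which is larger by more than a polynomial factor in $d$, as the deep norm is at least one.

## 7 Discussion

The fourth-root bound is the limit of arguments which use only that the domain is a product of two sets. Using all the coordinates, we obtained explicit functions with the optimal exponent. In fixed dimension, their variation is maximal up to a constant factor. On the Boolean cube, it is within a factor $O(d^{5/4}\log d)$ of the maximum, and our lower bound is within $O(\log d)$ of the probabilistic one from [14].

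We have not determined the exact power of $d$ on the Boolean cube, either for $\rho_d$ or for the maximum. As in [13], the lower bounds concern the $l_1$-norm of the output weights. They bound the number of units only when the sizes of these weights are limited.

## Appendix

**Proof of Proposition 2** (i) For $\alpha,\beta\in\{0,1\}$, we have $(-1)^{\alpha\beta}=\sqrt2\cos(\frac\pi2(\alpha+\beta)-\frac\pi4)$. By the product formula for cosines, $2^{-k/2}h_k(a,b)$ is the average over $\epsilon\in\{-1,1\}^k$ of
$$\cos\Big(\frac\pi2\sum_i\epsilon_i(a_i+b_i)-\frac\pi4\sum_i\epsilon_i\Big).$$
Each of these functions is bounded by one and depends only on a linear form taking $2k+1$ values. By (1), its variation is at most $2k+1$.

(ii) Identify functions on $E\times E$ with $N\times N$ matrices. For $\epsilon,\delta\in\{-1,1\}^N$,
$$\epsilon_i\delta_j=1+\operatorname{sgn}(\epsilon_i+\delta_j-1)-\operatorname{sgn}(\epsilon_i+\delta_j+1),$$
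and the three terms are perceptrons on $E\times E$. For uniformly random $\epsilon$, Khintchine's inequality states that $\mathbb E|\epsilon\cdot a|\ge|a|/\sqrt3$. Hence every matrix $u$ satisfies
$$\sum_{i,j}|u_{ij}|\le\sqrt N\sum_j\Big(\sum_iu_{ij}^2\Big)^{1/2}\le\sqrt{3N}\,\max_{\epsilon,\delta}\sum_{i,j}u_{ij}\epsilon_i\delta_j\le3\sqrt{3N}\operatorname{disc}(u).$$
The left side is at least $\langle f,u\rangle$, so Proposition 1 applies. □

**Proof of Theorem 1** Fix a smooth, real, even function $\psi$ with compact support in $(-\frac12,\frac12)$ and $\int\psi^2=1$. Put
$$\varphi(t)=\int\psi(\eta)e(\eta t)\,d\eta,\qquad \Phi(t)=\varphi(t)e(2t),\qquad \mu=\int t^2\varphi(t)^2\,dt.$$
Then $\varphi$ is a real, even Schwartz function, and $\varphi^2$ is a probability density. For every polynomial $p$, the Fourier transform of $p\varphi^2$ is supported in $(-1,1)$. The frequencies of $\Phi$ lie in $(\frac32,\frac52)$. Therefore
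$$\int p(t)\varphi(t)^2\,\Phi(kt+s)\,dt=0\qquad(k\in\mathbb Z\setminus\{0\},\ s\in\mathbb R).\tag{3}$$

Let $v\in\mathbb R^d$ have independent coordinates with density $\varphi^2$. For $x,y\in[n]^d$ and $j\in\{0,2\}$, define
$$I_j(x,y)=\mathbb E\int b^j\,\Phi(v\cdot x-b)\overline{\Phi(v\cdot y-b)}\,db=\mathbb E\int(v\cdot y-t)^j\,\Phi(v\cdot(x-y)+t)\overline{\Phi(t)}\,dt.$$
These integrals converge absolutely. If $x_i\ne y_i$ for some $i$, integrating first over $v_i$ and using (3) gives $I_j(x,y)=0$. With $R=n\sqrt d$, the diagonal values are
$$I_0(y,y)=1,\qquad I_2(y,y)=\mu(|y|^2+1)\le\mu R^2.$$

Let $A_v(b)=\sum_yf(y)\overline{\Phi(v\cdot y-b)}$. The values of $I_0$ and $I_2$ show that
$$f(x)=\mathbb E\int A_v(b)\Phi(v\cdot x-b)\,db,\qquad \mathbb E\int|A_v(b)|^2\Big(1+\frac{b^2}{R^2}\Big)db\le(1+\mu)\|f\|^2.$$
Since $\int(1+b^2/R^2)^{-1}db=\pi R$, the Cauchy–Schwarz inequality gives
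$$\mathbb E\int|A_v(b)|\,db\le\sqrt{\pi R(1+\mu)}\,\|f\|.$$

Substitute $\Phi(t)=\frac12\int\Phi'(s)\operatorname{sgn}(t-s)\,ds$ into the representation of $f$. Take real parts, and collect the parameters $(v,b,s)$ according to the element of the finite set $P_d([n]^d)$ which they define. This yields
$$\|f\|_P\le\tfrac12\|\Phi'\|_{L^1}\sqrt{\pi(1+\mu)}\;d^{1/4}n^{1/2}\|f\|.\qquad\square$$

**Proof of Lemma 1** After a small increase of the bias, the hyperplane defining $g$ contains no point of $[n]^d$. By scaling, the polyhedron
$$\{(v,b)\in\mathbb R^{d+1}\mid g(x)(v\cdot x+b)\ge1\text{ for all }x\in[n]^d\}$$
is nonempty. The vectors $(x,1)$ span $\mathbb R^{d+1}$, so it has a vertex. This vertex solves a nonsingular system $A(v,b)^T=\mathbf 1$ whose rows have the form $g(x)(x,1)$.

Multiply the vertex by $|\det A|\ge1$. The result is still in the polyhedron. By Cramer's rule, its coordinates are, up to sign, determinants of integer matrices of order $d+1$ with one column of ones and all entries bounded by $n$ in modulus. By Hadamard's inequality, their moduli are at most
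$$W=\sqrt{d+1}\,(n\sqrt{d+1})^d\le d(dn)^d.$$
Finally, $|v\cdot x+b|\le(d(n-1)+1)W<dnW\le\frac12(dn)^{d+2}$. □

**Proof of Lemma 2** Let $\phi:\mathbb Z\to\mathbb C$ be $Q$-periodic with $|\phi|\le1$, and put $T=\sum_{t\in[Q]}|\phi(t+1)-\phi(t)|$. Write $\phi(t)=\sum_{j\in[Q]}c_je(jt/Q)$. Then $|c_0|\le1$. Taking Fourier coefficients of $\phi(t+1)-\phi(t)$ gives $|c_j|\,|e(j/Q)-1|\le T/Q$. As $|e(j/Q)-1|\ge4\min(j,Q-j)/Q$, we obtain
$$\sum_{j\in[Q]}|c_j|\le1+\frac T2\sum_{1\le j\le Q/2}\frac1j\le1+\frac T2\log_2Q.\tag{4}$$
Also, $\log_2Q\le2L(n,d)$ whenever $Q\le(dn)^{d+2}$.

(i) Extend $g\in P_d(X)$ to a perceptron on $[n]^d$ and take $v,b$ from Lemma 1. Let $Q=(dn)^{d+2}$, and let $\phi$ be the $Q$-periodic function equal to $\operatorname{sgn}$ on the integers in $[-Q/2,Q/2)$. Then $T=4$ and $g(x)=\phi(v\cdot x+b)$. By (4),
$$|\langle u,g\rangle|\le\sum_j|c_j|\,|\hat u(jv/Q)|\le(1+4L(n,d))\|\hat u\|_\infty\le5L(n,d)\|\hat u\|_\infty.$$

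(ii) With $t=z\cdot x+z_0$, the wave (2) equals $e(\eta t/Q)\phi(t)$, where $\phi(t)=e(-\eta(t\bmod Q)/Q)$. Here $T\le2\pi|\eta|+2<6$. By (4),
$$\Big|\sum_xu(x)\chi(x)\Big|\le\sum_j|c_j|\,|\hat u((j+\eta)z/Q)|\le(1+6L(n,d))\|\hat u\|_\infty\le7L(n,d)\|\hat u\|_\infty.\qquad\square$$

**Proof of Lemma 3** Let $p=\lfloor n/2\rfloor$. For $y\in\mathbb Z$, let $\tau(y)$ be the number of pairs in $[p]^2$ with sum $y$, and put
$$V(y)=(-1)^y\tau(y),\qquad \nu(y)=V(y)-V(y-1)=(-1)^y(\tau(y)+\tau(y-1)).$$
The function $\nu$ is supported in $[n]$ and has sum zero. The test function $U(x,y)=u(x)\nu(y)$ satisfies
$$\langle f,U\rangle=2p^2\langle h,u\rangle.\tag{5}$$
With $K(\eta)=\big(\sum_{a\in[p]}(-1)^ae(-a\eta)\big)^2$, we have
$$V(y)=\int_{-1/2}^{1/2}K(\eta)e(\eta y)\,d\eta\quad(y\in\mathbb Z),\qquad\int_{-1/2}^{1/2}|K(\eta)|\,d\eta=p.\tag{6}$$

Let $g$ be a perceptron, represented as in Lemma 1. If $v_d=0$, then $\langle U,g\rangle=0$. Otherwise, replacing $g$ by $-g$ if necessary, we can write $g(x,y)=\operatorname{sgn}(z\cdot x+z_0-Qy)$ with $z,z_0,Q$ as in (2). Telescoping gives
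$$\sum_y\nu(y)g(x,y)=2V\Big(\Big\lfloor\frac{z\cdot x+z_0}Q\Big\rfloor\Big).$$
Multiply by $u(x)$, sum over $x$, and apply (6). This gives $\operatorname{disc}(U)\le2p\,\Delta(u)$. The claim follows from (5) and Proposition 1. □

**Proof of Lemma 4** Let $Z_s$ be the diagonal matrix with entries $\zeta_s(x_{s,i})$. The sum equals $\mathbf 1^TZ_1MZ_2M\cdots MZ_r\mathbf 1$. Each $Z_s$ is unitary, each of the $r-1$ copies of $M$ has operator norm $\sqrt q$, and $|\mathbf 1|=\sqrt q$. □

**Proof of Theorem 2** (i) Write $f=f_{M,r}$. Lemma 4 gives $\|\hat f\|_\infty\le\sqrt{qm}$, so Lemma 2(i) gives
$$\operatorname{disc}(f)\le5L(n,d)\sqrt{qm}.\tag{7}$$
Apply Proposition 1 with $u=f$.

(ii) Define $\iota:X\to\{0,1\}^{rq}$ by replacing each $x_{s,i}$ with the $i$-th standard basis vector of $\mathbb R^q$. Every affine function on $X$ is a sum of functions of the individual factors, hence an affine function of $\iota(x)$. So $\operatorname{disc}(f)$ is at most the discrepancy of $f\circ\iota^{-1}$ on $\iota(X)$. The latter function is again a Hadamard chain, and (7) gives
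$$\operatorname{disc}(f)\le5rq\log_2(2rq)\sqrt{qm}.$$
Apply Proposition 1 and use $q^{3/2}=m^{3/(2r)}$. □

**Proof of Theorem 3** Let $h(x)=\rho_{k(d-1)}(\operatorname{bin}(x))$. The coordinates of $x$ are linear in its binary digits, so $e(\xi\cdot x)$ is a product of unimodular functions of single digits. Lemma 4, whose proof also covers $r=1$, gives $\|\hat h\|_\infty\le\sqrt2\,n^{(d-1)/2}$. By Lemma 3 with $u=h$ and Lemma 2(ii),
$$\|f\|_P\ge\frac{(n/2)\,n^{d-1}}{7\sqrt2\,L(n,d)\,n^{(d-1)/2}}\ge\frac{n^{(d+1)/2}}{20L(n,d)}.\qquad\square$$

For Theorem 4, we use the Carleson–Hunt theorem [6, 12] in the following form. There is an absolute constant $\kappa\ge1$ such that for every $Q$ and all complex $c_0,\dots,c_{Q-1}$,
$$\int_0^1\max_{1\le l\le Q}\Big|\sum_{t\in[l]}c_te(t\xi)\Big|^2d\xi\le\kappa\sum_{t\in[Q]}|c_t|^2.\tag{8}$$
We need a discrete version in several variables. The passage to several variables follows an idea of Fefferman [7]; see also [11].

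**Lemma 5** *Let $D,Q$ be positive integers, $z\in\mathbb Z^D$ and $B\subset[n]^D$. Let $\alpha(a)\in[Q]$ be the residue of $z\cdot a$ modulo $Q$. For complex numbers $(c_a)_{a\in B}$, put*
$$S_c^*(\xi)=\max_{1\le l\le Q}\Big|\sum_{a\in B,\ \alpha(a)<l}c_ae(a\cdot\xi)\Big|.$$
*Then*
$$\sum_{b\in[n]^D}S^*_c(b/n)^2\le5^{D+1}\kappa\,n^D\sum_{a\in B}|c_a|^2.$$

**Proof** We begin with a sampling principle. Let $\mathcal A$ be a family of subsets of $[N]^J$, and put $T_c(\xi)=\max_{A\in\mathcal A}|\sum_{a\in A}c_ae(a\cdot\xi)|$. Suppose that $\int_{[0,1]^J}T_c^2\le\lambda\sum|c_a|^2$ for all $c$. We claim that
$$N^{-J}\sum_{b\in[N]^J}T_c(b/N)^2\le5^J\lambda\sum|c_a|^2\qquad\text{for all }c.\tag{9}$$

Let $I=[0,1/(2N)]^J$, and let $\mu_a$ be the mean of $e(a\cdot t)$ over $t\in I$. Its modulus is a product of $J$ factors $(\sin\theta)/\theta$ with $0\le\theta\le\pi/2$, so $|\mu_a|\ge(2/\pi)^J$. Put $c'_a=c_a/\mu_a$. Each sum $\sum_{a\in A}c_ae(a\cdot\xi)$ is the mean over $t\in I$ of $\sum_{a\in A}c'_ae(a\cdot(\xi+t))$. Hence
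$$T_c(\xi)^2\le(2N)^J\int_IT_{c'}(\xi+t)^2\,dt.$$
The cubes $b/N+I$ are disjoint subsets of $[0,1]^J$. Summing over $b$ proves (9), because $2(\pi/2)^2<5$.

Now let $C_t(\xi)=\sum_{a\in B,\ \alpha(a)=t}c_ae(a\cdot\xi)$. For $j\in[Q]$,
$$S_c^*(\xi+jz/Q)=\max_{1\le l\le Q}\Big|\sum_{t\in[l]}C_t(\xi)e(tj/Q)\Big|.$$
By (8) and (9) with $J=1$ and $N=Q$,
$$\frac1Q\sum_{j\in[Q]}S_c^*(\xi+jz/Q)^2\le5\kappa\sum_{t\in[Q]}|C_t(\xi)|^2.$$
Integrate over $\xi\in[0,1]^D$. Periodicity and Parseval's identity give $\int(S_c^*)^2\le5\kappa\sum|c_a|^2$ for all $c$. A second application of (9), with $J=D$ and $N=n$, proves the lemma. □

**Proof of Theorem 4** We take $c=1/(18\sqrt\kappa)$. If $n<16$, then $c5^{-d}n^{(d+1)/2}\le4c\le1\le\|\gamma_{n,d}\|_P$. So assume that $n\ge16$.

Put $D=d-1$, $\ell=\lceil n/2\rceil$ and $B=[\ell]^D$. Let $\omega(x)$ be the number of pairs $(a,b)\in B^2$ with $a+b=x$. As $2\ell-2\le n-1$, the function $\omega$ is supported in $[n]^D$. We apply Lemma 3 to
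$$h(x)=\operatorname{sgn}\cos(\pi|x|^2/n),\qquad u(x)=\omega(x)\cos(\pi|x|^2/n).$$

*Lower bound on $\langle h,u\rangle$.* Let $G=\sum_{a,b\in[\ell]}e((a+b)^2/n)$. Since $|\cos\theta|\ge\frac12(1+\cos2\theta)$,
$$\langle h,u\rangle\ge\tfrac12\ell^{2D}-\tfrac12|G|^D.$$
The numbers $2b$ with $b\in[\ell]$ are distinct modulo $n$. By the Cauchy–Schwarz inequality and Parseval's identity modulo $n$,
$$|G|\le\sum_{b\in[\ell]}\Big|\sum_{a\in[\ell]}e(a^2/n)e(2ab/n)\Big|\le\sqrt\ell\sqrt{n\ell}\le\ell^2/2.$$
The last step uses $\ell\ge n/2\ge2\sqrt n$. Thus
$$\langle h,u\rangle\ge\ell^{2D}/4.\tag{10}$$

*Upper bound on $\Delta(u)$.* Staircase waves are closed under complex conjugation. Writing the cosine as the mean of two exponentials, we see that $\Delta(u)\le\sup_\chi|S_\chi|$, where
$$S_\chi=\sum_{a,b\in B}e\Big(\frac{|a+b|^2}{2n}\Big)\chi(a+b).$$
Fix $\chi$ as in (2), and divide with remainder:
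$$z\cdot a=Qk(a)+\alpha(a),\qquad z\cdot b+z_0=Qk'(b)+\beta(b),\qquad\alpha(a),\beta(b)\in[Q].$$
The integer part in $\chi(a+b)$ equals $k(a)+k'(b)$ if $\alpha(a)<Q-\beta(b)$, and is larger by one otherwise. Therefore
$$\chi(a+b)=e(\eta k(a))\,e(\eta k'(b))\Big(e(\eta)+(1-e(\eta))\,\mathbf 1_{\{\alpha(a)<Q-\beta(b)\}}\Big).$$

Put $c_a=e\big(|a|^2/(2n)+\eta k(a)\big)$. For fixed $b$, the sum over $a$ in $S_\chi$ equals, up to a factor of modulus one,
$$e(\eta)\sum_{a\in B}c_ae(a\cdot b/n)+(1-e(\eta))\sum_{a\in B,\ \alpha(a)<Q-\beta(b)}c_ae(a\cdot b/n).$$
Its modulus is at most $3S_c^*(b/n)$. The Cauchy–Schwarz inequality over $b\in B$ and Lemma 5 give
$$\Delta(u)\le3\,\ell^{D/2}\big(5^d\kappa\,n^D\ell^D\big)^{1/2}=3\sqrt\kappa\,5^{d/2}\,\ell^Dn^{D/2}.\tag{11}$$

Finally, combine Lemma 3 with (10), (11), $\lfloor n/2\rfloor\ge n/3$ and $\ell\ge n/2$:
$$\|\gamma_{n,d}\|_P\ge\frac{n\,\ell^D}{36\sqrt\kappa\,5^{d/2}n^{D/2}}\ge\frac{n^{(d+1)/2}}{18\sqrt\kappa\,(2\sqrt5)^d}\ge c\,5^{-d}n^{(d+1)/2}.\qquad\square$$

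**Proof of Theorem 5** (i) The first layer computes $y_i=\operatorname{sgn}(x_i+x_{i+1}-2)$ for $i=1,\dots,d-1$. Then
$$t=\sum_i\frac{1+y_i}2=\sum_ix_ix_{i+1}\in[d].$$
Formula (1) expresses $(-1)^t$ as a combination of $d$ signum perceptrons in the variables $y_i$, one of them constant, with coefficients in $\{-1,0,1\}$.

(ii) Apply (1) to $\sigma_i$ on the set $\{t_0<\dots<t_l\}$ of values of $v_i\cdot x+b_i$. By monotonicity, the variation of the $i$-th unit is at most
$$\tfrac12|\sigma_i(t_0)+\sigma_i(t_l)|+\tfrac12(\sigma_i(t_l)-\sigma_i(t_0))=\max(|\sigma_i(t_0)|,|\sigma_i(t_l)|)\le1.$$
Hence $\|F\|_P\le\sum_i|w_i|$. Theorem 2(i) gives $\operatorname{disc}(\rho_d)\le2^d/\Lambda_d$, so by Proposition 1,
$$\sum_i|w_i|\ge\Lambda_d\,2^{-d}\langle F,\rho_d\rangle.$$
Under the first hypothesis, $\langle F,\rho_d\rangle\ge(1-\varepsilon)2^d$ by the Cauchy–Schwarz inequality. Under the second, $\langle F,\rho_d\rangle\ge2^d$. □
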